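# Clifford Sketches for Tensor Products: Order-Independent Variance in Additive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex weights lower the variance of a $D$-dimensional sketch of a $p$-fold tensor product from $O(3^p/D)$ to $O(2^p/D)$. Hierarchical sketches reach $O(p/D)$, so accuracy $\epsilon$ still costs about $p^2/\epsilon^2$ operations. We remove the dependence of the variance on $p$ by multiplying the factors in a Clifford algebra. The resulting sketch is linear, oblivious and unbiased. For real $d$-dimensional factors, its kernel estimate has variance at most $14d/D$ for every $p$, and Pfaffians give all $D$ coordinates in time $O(d^3(p+D\log^2 D))$. Our main theorem gives a spectral approximation of any product kernel matrix of statistical dimension $s$, in time $d^{O_\gamma(1)}N^{\gamma}(p/\epsilon+s/\epsilon^2)$ per point. Here $\gamma>0$ is arbitrary, and $N$ bounds the sample size, the conditioning and the inverse error parameters. For low-dimensional factors and constant $\epsilon$, this almost matches the time needed to read the input and write the output.

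## 1 INTRODUCTION

A random linear map into $D=O(\epsilon^{-2}\log(1/\delta))$ dimensions preserves the inner product of two unit vectors up to $\epsilon$ with probability $1-\delta$. When the vectors are tensor products $\otimes_{i=1}^p x_i$ with $x_i\in\mathbb R^d$, one wants to apply such a map directly to the factors. This yields random features for products of kernels, and for the polynomial kernel when all factors coincide.

Wacker, Ohana and Filippone (2023) state the goal of this line of work: an optimal embedding dimension, independent of $p$, at low computational cost. Their Complex-to-Real (CtR) sketches replace real weights by complex ones, which reduces the required dimension from order $3^p$ to order $2^p$.

The hierarchical sketch of Ahle et al. (2020) avoids exponential growth but is quadratic in $p$. It performs about $p$ compressions, and each perturbs the norm. Every intermediate vector therefore has about $p/\epsilon^2$ coordinates. Tensor-train sketches pay for the same accumulation through their rank.

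We show that changing the number system can stop the accumulation entirely. In a Clifford algebra, $\|xa\|=\|x\|\,\|a\|$ holds exactly for every real vector $x$. Two factors can thus be merged into one by a linear map that preserves the norm of every real product vector. The algebra has dimension $2^d$, but the elements we need have short descriptions, and their inner products are Pfaffians.

Our contributions are as follows. 1) In Section 3.1, we show that merging a random pair among $q$ factors adds variance of order $q^{-2}$, which is summable over any number of merges. 2) In Section 3.2, we obtain unbiased kernel estimates whose variance does not depend on $p$. For fixed $d$, they attain the dimension $O(\epsilon^{-2}\log(1/\delta))$ for all $\delta$. 3) In Section 3.3, we treat arbitrary tensors, for which the logarithm of the nuclear norm takes the place of $p$. 4) In Section 3.4, we prove our main theorem, a spectral guarantee in time almost linear in the *sum* of the order and the statistical dimension.

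Table 1 compares running times. Our sketch has a polynomial overhead in $d$, so it improves on earlier ones when $p$ is large relative to $d$.

**Table 1:** Time per input at constant failure probability, omitting logarithms. The parameters $s$ and $N$ are defined in Section 2.

| Sketch | Unbiased estimate with standard deviation $\epsilon$ | Spectral guarantee (1) |
|---|---|---|
| CtR-Rademacher | $pd\,2^p\epsilon^{-2}$ | $pd\,2^{O(p)}s^2\epsilon^{-2}$ |
| Ahle et al. (2020) | $pd+p^2\epsilon^{-2}$ | $pd+p^2s^2\epsilon^{-2}$ or $p^5(d+s)\epsilon^{-2}$ |
| Clifford | $d^3p+d^4\epsilon^{-2}$ | $d^{O_\gamma(1)}N^\gamma(p\epsilon^{-1}+s\epsilon^{-2})$ |

## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\mathbb V$ denotes variance. By padding with zeros, we assume that $d\ge4$ is even. Running times count exact real operations, including square roots.

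**Product kernels.** For $x=\otimes_i x_i$ and $y=\otimes_i y_i$, let $k(x,y)=\langle x,y\rangle=\prod_i x_i^\top y_i$. Let $X\in\mathbb R^{d^p\times n}$ have real product vectors as columns. Put $K=X^\top X$, and $\hat K=(SX)^\top SX$ for a sketch $S$. Given $\lambda>0$ and $\epsilon,\delta\in(0,1)$, we want
$$(1-\epsilon)(K+\lambda I)\preceq \hat K+\lambda I\preceq(1+\epsilon)(K+\lambda I)\tag{1}$$
with probability at least $1-\delta$. The sketch depends on the data only through two bounds,
$$s\ge\max\{1,\operatorname{tr}K(K+\lambda I)^{-1}\},\qquad N\ge\max\{2,\,n,\,s,\,\operatorname{tr}K/\lambda,\,1/\epsilon,\,1/\delta\}.$$

**Clifford algebra.** The real algebra $\mathcal C=\mathcal C_d$ is generated by anticommuting elements $e_1,\dots,e_d$ with $e_j^2=1$. Their span is identified with $\mathbb R^d$. The ordered monomials $e_P$, $P\subseteq[d]$, form a basis, and $e_P$ has *degree* $|P|$.

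Let $a\mapsto a^*$ be the linear map that reverses products, and let $\tau(a)$ be the coefficient of $e_\emptyset=1$. Then $\tau(ab)=\tau(ba)$, and the monomials are orthonormal for $\langle a,b\rangle=\tau(a^*b)$.

Products of unit vectors form the compact group $\mathrm{Pin}(d)$, whose elements satisfy $u^*u=1$. Conjugation $a\mapsto uau^*$ is an isometry that preserves degrees. Since $d$ is even, a Haar-distributed $u$ acts on $\mathbb R^d$ by conjugation as a Haar matrix in $O(d)$. See Lawson and Michelsohn (1989) for these facts.

A *Pin product* is a tensor $g_1\otimes\dots\otimes g_q\in\mathcal C^{\otimes q}$ with all $g_i\in\mathrm{Pin}(d)$. It has norm one. Define
$$\|T\|_*=\inf\Big\{\sum_a|c_a| : T=\sum_a c_ag^{(a)},\ \ g^{(a)}\text{ Pin products}\Big\}.$$
On $(\mathbb R^d)^{\otimes p}$, this is at most the usual real nuclear norm.

### 2.1 Sketching Tensor Products

We use two random linear maps.

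A **merge** $\mu:\mathcal C^{\otimes q}\to\mathcal C^{\otimes(q-1)}$ draws a uniform ordered pair $i\ne j$ and a Haar element $u\in\mathrm{Pin}(d)$. It replaces the factors $a_i,a_j$ by the single factor $a_iua_j$. Merges send Pin products to Pin products, so they never increase $\|\cdot\|_*$.

A **readout** $\phi:\mathcal C^{\otimes m}\to\mathbb R$ first gives each factor its own $d$ generators in $\mathcal C_{md}$ and multiplies the factors in order. This is a linear isometry, because it is a bijection on monomials. If $a\in\mathcal C_{md}$ is the result, the readout returns $2^{md/2}\langle u,a\rangle$ for a Haar element $u\in\mathrm{Pin}(md)$.

Early merges turn out to add very little variance, so many output coordinates can share them.

> **Algorithm 1: Clifford sketch**
>
> **Input:** $x_1,\dots,x_p\in\mathbb R^d$, powers of two $R\le D$, and an integer $m\ge1$. If $p<m$, append factors $e_1$ until $p=m$.
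>
> Set $M=D\log_2(4D)$ and $w_q=\min\{D,\max\{R,\lceil M/q\rceil_2\}\}$, where $\lceil\cdot\rceil_2$ rounds up into $\{1,2,4,\dots\}$.
>
> Start with the single list $(x_1,\dots,x_p)$.
>
> **For** $q=p,p-1,\dots,m+1$: copy all lists equally often until there are $w_q$ of them, and apply an independent merge to each.
>
> Copy all lists equally often until there are $D$ of them.
>
> **Return** an independent readout of each list, divided by $\sqrt D$.

All random choices are made once and used for every input. They define a matrix $S\in\mathbb R^{D\times d^p}$. The schedule satisfies
$$w_q\ge R,\qquad qw_q\ge D,\qquad \sum_{q>m}\frac1{q(q-1)w_q}\le\frac3D,\qquad\sum_{q>m}w_q=O\big(pR+D\log^2(2D)\big).\tag{2}$$
For the third bound, use $1/w_q\le 1/D+\min\{1,q/M\}$ and $(2+\ln M)/M\le2/D$. The fourth is a harmonic sum.

## 3 ANALYSIS OF CLIFFORD SKETCHES

### 3.1 Moment Bounds

Although a readout acts on a space of exponential dimension, its moments are polynomially bounded.

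**Lemma 3.1 (Absolute Moment Bound).** *Let $L$ be a merge at fixed positions, with $k=d$, or a readout, with $k=md$. Then $\mathbb E[L^\top L]=I$. For every tensor $T$ and every $t\ge1$,*
$$\mathbb E\|LT\|^4\le(k+1)\|T\|^4,\qquad \mathbb E\|LT\|^{2t}\le(\mathrm ek)^{t^2/2}\|T\|^{2t}.$$

**Proof.** Appendix A.1. ∎

In particular, $\mathbb E[S^\top S]=I$. Applying the fourth-moment bound to each merge separately would again give exponential growth in $p$. The next lemma gains a factor of order $q^{-2}$ from the random choice of the pair.

**Lemma 3.2 (Variance of a Merge).** *Let $\mu$ be a merge on $\mathcal C^{\otimes q}$ and $A=\mu^\top\mu-I$. For an even integer $r\ge2$, put $[T]=\|T\|^{1-1/r}\|T\|_*^{1/r}$. Then for all $T,T'$,*
$$\mathbb E\langle T,AT'\rangle^2\le\frac{4d(r-1)^2}{q(q-1)}\,[T]^2\,[T']^2.$$

**Proof.** Appendix A.2. ∎

### 3.2 Variances for Product and Polynomial Kernels

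**Theorem 3.3 (Order-Independent Variance).** *Take $m=1$, and let $x,y$ be real product vectors of norm one. For every $p$, the estimate $\hat k=(Sx)^\top Sy$ satisfies*
$$\mathbb E[\hat k]=k(x,y),\qquad\mathbb V[\hat k]\le 14d/D.$$
*Computing $Sx$ takes $O(d^3(pR+D\log^2(2D)))$ time, and $R=1$ is allowed. If in addition $D\ge56d\,\epsilon^{-2}\ln(2/\delta)$ and $R\ge2^{d+1}\epsilon^{-1}\ln(2/\delta)$, then*
$$\Pr\{|\hat k-k(x,y)|\le\epsilon\}\ge1-\delta.$$

**Proof.** Appendix B.1. All running times are proved in Section 4. ∎

Taking equal factors gives unbiased features for the polynomial kernel with a variance bound independent of the degree. For constant $\epsilon$, the better of this sketch and the hierarchical one costs $\tilde O((pd)^{3/2})$ for all $p$ and $d$. The hierarchical bound alone is quadratic in the input size when $d$ is constant.

### 3.3 Norm Preservation for General Tensors

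Linear combinations of product vectors may involve severe cancellation. Its effect on the sketch is only logarithmic.

**Theorem 3.4 (Norm Preservation).** *Let $r\ge2$ be even and $\eta\ge0$. Suppose that $U\in\mathbb R^{d^p\times n}$ satisfies*
$$\|Uv\|_*^2\le\mathrm e^{2r}\eta\,\|v\|^2\quad\text{for all }v\in\mathbb R^n.\tag{3}$$
*Take $m=\lceil4\mathrm e^4dr^2\rceil$. Then, for an absolute constant $C$,*
$$\mathbb E\,\|(SU)^\top SU-U^\top U\|_F^2\le\frac{Cd^2r^2}{D}\big(\|U\|_F^2+n\eta\big)^2.$$

**Proof.** Appendix B.2. ∎

For a single unit tensor $T$, take $n=\eta=1$. This gives $\mathbb V\|ST\|^2=O(d^2r^2/D)$ whenever $r\ge\ln\|T\|_*$.

For a kernel matrix, take
$$U=X(K+\lambda I)^{-1/2},\qquad\eta=1/n,\qquad r=\text{the least even integer}\ge\ln N.\tag{4}$$
Then $\|U\|\le1$ and $\|U\|_F^2\le s$. Cauchy–Schwarz gives $\|Uv\|_*^2\le(\operatorname{tr}K/\lambda)\|v\|^2$, so (3) holds. Moreover, (1) is equivalent to $\|(SU)^\top SU-U^\top U\|\le\epsilon$. With $R=1$, Markov's inequality therefore yields (1) in time
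$$O(d^3p)+\mathrm{poly}(d,\log N)\,s^2/(\epsilon^2\delta).$$

### 3.4 Spectral Approximation in Additive Time

Our main theorem makes the dependence on $s$ almost linear.

**Theorem 3.5 (Spectral Approximation).** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Put $\Lambda=d^{C_\gamma}N^\gamma$. The parameters of Algorithm 1 can be chosen, depending only on $\gamma,d,s,\epsilon,N$, so that:*

1. *the dimension is $D\le \Lambda s/\epsilon^2$;*
2. *each product vector is sketched in time at most $\Lambda\,(p/\epsilon+s/\epsilon^2)$;*
3. *inequality (1) holds with probability at least $1-\delta$.*

**Proof.** Appendix C. ∎

For $K=I$, $\lambda=1$ and $\epsilon<1/2$, inequality (1) forces $D\ge n$, while the statistical dimension is $n/2$. Reading the input and writing the output thus take $\Omega(p+s)$ time in general. Theorem 3.5 matches this up to a factor $N^{o(1)}$ when $\epsilon$ is constant and $d=N^{o(1)}$.

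## 4 EVALUATION WITH PFAFFIANS

**Proposition 4.1 (Running Time).** *Algorithm 1 runs in time $O\big(d^3(pR+D\log^2(2D))+(md)^3D\big)$.*

**Proof.** Store each list entry, and each Haar element, as a scalar times a product of unit vectors. We use two classical facts.

First, Wick's formula states that $\tau(v_1\cdots v_k)$ vanishes for odd $k$. For even $k$, it equals the Pfaffian of the skew-symmetric matrix with entries $v_a^\top v_b$ for $a<b$. Elimination computes this Pfaffian in $O(k^3)$ time.

Second, the map $v_1\cdots v_k\mapsto\prod_a(I-2v_av_a^\top)$ is a homomorphism from $\mathrm{Pin}(d)$ onto $O(d)$ with kernel $\{\pm1\}$.

Suppose that each stored element has at most $d$ vectors. A merge concatenates three elements into $v_1\cdots v_k$ with $k\le3d$. Form the corresponding orthogonal matrix, and factor it by Householder elimination into reflections with unit normals $v'_1,\dots,v'_l$, where $l\le d$. Then
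$$v_1\cdots v_k=\sigma\,v'_1\cdots v'_l,\qquad\sigma=\tau(v'_l\cdots v'_1v_1\cdots v_k)\in\{\pm1\}.$$
This restores the length bound in $O(d^3)$ time. A readout needs one Gram matrix and one Pfaffian of order at most $2md$. The claim follows from (2). ∎

## 5 RELATED WORK

**Product rows.** The features of Kar and Karnick (2012) and TensorSketch (Pham and Pagh, 2013) have worst-case variance exponential in $p$. Complex weights lower the base of the exponential (Wacker et al., 2023; Meyer and Avron, 2023; Sharma et al., 2026). Meyer et al. (2025) prove exponential lower bounds for well-conditioned product measurements. For fixed $p$, Beretta and Musco (2026) obtain an embedding dimension nearly linear in the subspace dimension. The rows of our sketch are not product vectors.

**Hierarchical and tensor-train sketches.** The closest result is that of Ahle et al. (2020). Song et al. (2021) accelerate it for equal factors, retaining a term quadratic in $p$. Woodruff and Zandieh (2022) give a data-dependent sampler with an additive cost of $\mathrm{poly}(p,1/\epsilon,\log n)\,s^2$ per point. Recent tensor-train guarantees use a rank that grows at least linearly with $p$ (Cazeaux et al., 2026; Bujanović et al., 2026; see also Camaño et al., 2026). Hierarchical and tensor-train sketches treat all tensors alike. Our gain comes from the small nuclear norms that arise in regularized kernel problems with real data.

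**Sources of the techniques.** Several ingredients are borrowed.

- Chien et al. (2003) passed from real and complex numbers to Clifford algebras to reduce the variance of permanent estimators.
- Pfaffian evaluation is standard in the simulation of free fermions (Valiant, 2002; Terhal and DiVincenzo, 2002). Wan et al. (2023) prove polynomial variance bounds for related readouts.
- The proof of Lemma 3.1 parallels the factorization of characteristic polynomials by Bourgade et al. (2008).
- Lemma 3.2 is a noncommutative form of the level-two inequality on the Boolean cube (O'Donnell, 2014).
- The merges follow Kingman's (1982) coalescent, and sharing them is a multilevel allocation of samples (Giles, 2008).

For two-dimensional factors, multiplying the complex numbers $x_{i,1}\pm\mathrm i\,x_{i,2}$ already gives unbiased features of constant modulus. These are the random Fourier features (Rahimi and Recht, 2007) of a product of cosine kernels. To our knowledge, Algorithm 1 and Theorems 3.3–3.5 are new.

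## 6 CONCLUSION

Real tensor products admit a linear, unbiased sketch whose variance is independent of their order. The order and the output dimension contribute additively to its running time, also for spectral kernel approximation.

Two questions remain open. The first is whether the polynomial overhead in $d$ can be removed; the exponent $C_\gamma$ in our proof is large. The second is whether time subquadratic in $p$ is compatible with a guarantee for all tensors, since $\ln(\|T\|_*/\|T\|)$ can be of order $p$. Our results concern exact arithmetic, and we report no experiments.

## STRUCTURE OF THE APPENDIX

- Appendix A proves Lemmas 3.1 and 3.2.
- Appendix B proves Theorems 3.3 and 3.4.
- Appendix C proves Theorem 3.5.

## A MOMENT BOUNDS

Tensor products of algebras are ordinary, ungraded ones. A *representation* is a unital homomorphism $\pi$ into real matrices with $\pi(a^*)=\pi(a)^\top$. The algebra $\mathcal C$ has two commuting representations on itself: the left action $b\mapsto ab$ and the right action $b\mapsto ba^*$.

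### A.1 Proof of Lemma 3.1

For Haar $u\in\mathrm{Pin}(k)$, the vectors $o_j=ue_ju^*$ form a Haar orthonormal frame. Define
$$\omega_u=\sum_{P\subseteq[k]}ue_Pu^*\otimes e_P=\prod_{j=1}^k(1+o_j\otimes e_j).$$
We first show that $L^\top L=\pi(\omega_u)$ for a fixed representation $\pi$ of $\mathcal C_k\otimes\mathcal C_k$.

For a merge, expanding $b'b^*$ in monomials gives
$$\langle aub,a'ub'\rangle=\tau(u^*a^*a'u\,b'b^*)=\sum_P\langle a,a'(ue_Pu^*)^*\rangle\,\langle b,e_Pb'\rangle.\tag{5}$$
So $\pi$ is the right action at position $i$ together with the left action at position $j$.

For a readout, every monomial other than $1$ anticommutes with some generator, because $k$ is even. Hence $\sum_Pe_Pc\,e_P^*=2^k\tau(c)$ for all $c\in\mathcal C_k$. Taking $c=u^*a$ gives
$$2^k\langle u,a\rangle^2=\sum_P\langle a,(ue_Pu^*)\,a\,e_P^*\rangle.$$
So $\pi$ consists of the left and right actions on $\mathcal C_k$.

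The matrices $J_j=\pi(o_j\otimes e_j)$ are commuting symmetric involutions. Put $T_0=T$ and $T_j=2^{-1/2}(I+J_j)T_{j-1}$. Since $(I+J_j)^2/2=I+J_j$, we have
$$\|T_k\|^2=\|LT\|^2,\qquad\|T_j\|^2=\|T_{j-1}\|^2+\langle T_{j-1},\pi(o_j\otimes e_j)T_{j-1}\rangle.$$

Condition on $o_1,\dots,o_{j-1}$. The last term is a linear function of $o_j$ of norm at most $\|T_{j-1}\|^2$. The vector $o_j$ is uniform on the unit sphere of a space of dimension $h=k-j+1$. The squared norm is therefore multiplied by $1+c\zeta$, where $|c|\le1$ and $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^h$. Now
$$\mathbb E(1+c\zeta)=1,\qquad\mathbb E(1+c\zeta)^2\le1+1/h,\qquad\mathbb E(1+c\zeta)^t\le\mathbb E\,\mathrm e^{tc\zeta}\le\mathrm e^{t^2/(2h)}.$$
Multiplying over $h=1,\dots,k$ proves all three claims. ∎

### A.2 Proof of Lemma 3.2

We use the following inequality of Ricard and Xu (2016). Let $\mathcal E$ be a trace-preserving conditional expectation on a finite-dimensional $C^*$-algebra with normalized trace $\tau$. Put $\|b\|_{(r)}=\tau(|b|^r)^{1/r}$. For $r\ge2$,
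$$\|b\|_{(r)}^2\le\|\mathcal Eb\|_{(r)}^2+(r-1)\|b-\mathcal Eb\|_{(r)}^2.\tag{6}$$
We apply it in the complexification of $\mathcal C^{\otimes q}$ with the product trace, taking $\mathcal E$ to be $\tau$ at one position.

Fix $\mathcal I\subseteq[q]$. Let $\pi$ represent the algebra $\mathcal C^{\otimes q}$ on itself, by the right action at positions in $\mathcal I$ and the left action elsewhere. Every Pin product $g$ satisfies
$$\langle g,\pi(b)g\rangle=\tau(b)\quad\text{for all }b.\tag{7}$$

For $i\in\mathcal I$ and $j\notin\mathcal I$, let $\alpha_u^{ij}$ be $\omega_u-1$ placed at positions $i,j$. It is self-adjoint, and applying $\tau$ at either position annihilates it. By (5), the merge $(i,j,u)$ has $A=\pi(\alpha^{ij}_u)$. With sums over $i\in\mathcal I$ and $j\notin\mathcal I$, put
$$f_{ij}(u)=\langle T,\pi(\alpha^{ij}_u)T'\rangle,\qquad V=\sum\mathbb Ef_{ij}^2,\qquad b_{ij}=\mathbb E[f_{ij}(u)\alpha_u^{ij}],\qquad b=\sum b_{ij}.$$
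Then $V=\langle T,BT'\rangle$ for the symmetric matrix $B=\pi(b)$.

Lemma 3.1 gives $\mathbb E\langle\psi,\pi(\alpha_u^{ij})\psi\rangle^2\le d$ for unit $\psi$. By Cauchy–Schwarz,
$$\|b_{ij}\|_{(r)}^2\le\|\pi(b_{ij})\|^2\le d\,\mathbb Ef_{ij}^2.$$
Apply (6) successively at the positions $i$. Then, within each sum $\sum_jb_{ij}$, apply it at the positions $j$. This yields
$$\|b\|_{(r)}^2\le(r-1)^2\sum\|b_{ij}\|_{(r)}^2\le d(r-1)^2V.$$

By (7) and the triangle inequality, $\|B^{r/2}T\|\le\|T\|_*\,\tau(b^r)^{1/2}$. Hölder's inequality now gives
$$\langle T,|B|T\rangle\le\|T\|^{2-2/r}\langle T,B^rT\rangle^{1/r}\le[T]^2\,\|b\|_{(r)}.$$
The same holds for $T'$. Therefore
$$V\le\langle T,|B|T\rangle^{1/2}\langle T',|B|T'\rangle^{1/2}\le[T][T']\,(r-1)\sqrt{dV},$$
so $V\le d(r-1)^2[T]^2[T']^2$.

Finally, average over a uniform subset $\mathcal I$. Each ordered pair is counted with probability $1/4$. Dividing by the number $q(q-1)$ of ordered pairs proves the lemma. ∎

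## B VARIANCE OF CLIFFORD SKETCHES

Run Algorithm 1, extended linearly, on all columns of a matrix $U$. Each list then carries an image of $U$. Consider the average of the Gram matrices of these images.

This average starts at $U^\top U$ and ends at $(SU)^\top SU$. Copying does not change it. By Lemma 3.1, each merge adds a martingale difference with weight $1/w_q$, and each readout adds one with weight $1/D$. The ancestry of any one list is a sequence of independent merges, which we call a *chain*.

### B.1 Proof of Theorem 3.3

The images of $x$ and $y$ remain Pin products. By Lemma 3.2 with $r=2$, a merge among $q$ factors has conditional variance at most $4d/(q(q-1))$. By Lemma 3.1 and Cauchy–Schwarz, a readout has conditional variance at most $d+1$. Martingale differences are orthogonal, so (2) gives
$$\mathbb V[\hat k]\le\sum_{q>1}\frac{4d}{q(q-1)w_q}+\frac{d+1}D\le\frac{14d}D.$$

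Since $R$ divides every $w_q$, the estimate $\hat k$ is an average of $R$ i.i.d. unbiased estimates. Each is bounded by $2^d$, because a readout of a Pin element is at most $2^{d/2}$ in absolute value. Bernstein's inequality bounds the failure probability by
$$2\exp\Big(-\frac{\epsilon^2/2}{14d/D+(2^d+1)\epsilon/(3R)}\Big)\le\delta.\qquad∎$$

### B.2 Proof of Theorem 3.4

Along a chain, let $U_q$ be the image of $U$ when $q$ factors remain. Let $\mathbb E_q$ denote conditional expectation at that stage. Put
$$G_q=U_q^\top U_q+\eta I,\qquad z_q=\operatorname{tr}G_q,\qquad Y_q=G_{q-1}-G_q=U_q^\top AU_q.$$
Also put $\beta=4\mathrm e^4dr^2$ and $\theta_q=\beta/(q(q-1))$, so that $\sum_{k>q}\theta_k\le\beta/q$.

Merges do not increase $\|\cdot\|_*$. Hence (3) gives $\|U_qv\|_*^2\le\mathrm e^{2r}v^\top G_qv$, and so $[U_qv]^2\le\mathrm e^2v^\top G_qv$. Lemma 3.2 then yields
$$\mathbb E_q(v^\top Y_qv')^2\le\theta_q\,(v^\top G_qv)(v'^\top G_qv').$$
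Sum over an orthonormal basis of vectors $v'$. Separately, apply Minkowski's inequality to the diagonal entries of $Y_q$. This gives
$$\mathbb E_qY_q^2\preceq\theta_qz_qG_q,\qquad\mathbb E_q(\operatorname{tr}Y_q)^2\le\theta_qz_q^2.\tag{8}$$

Let $\varphi\in\mathbb R^n$ be the readout of the columns of $U_m$, and put $W=\varphi\varphi^\top-U_m^\top U_m$. Lemma 3.1 and Cauchy–Schwarz give
$$\mathbb E_mW^2\preceq\mathbb E_m\big[\|\varphi\|^2\varphi\varphi^\top\big]\preceq(md+1)z_mG_m.\tag{9}$$
Both (8) and (9) hold for every choice of $m$.

For $m=\lceil\beta\rceil$, (8) implies $\mathbb Ez_q^2\le z_p^2\prod_{k>q}(1+\theta_k)\le\mathrm e z_p^2$. Taking traces in (8) and (9) and using (2), we conclude that
$$\mathbb E\|(SU)^\top SU-U^\top U\|_F^2\le\mathrm e\,(3\beta+md+1)\,z_p^2/D.$$
Since $z_p=\|U\|_F^2+n\eta$, the theorem follows. ∎

## C SPECTRAL APPROXIMATION

Higher moments require control of the jumps $Y_q$. The bound $\|A\|\le2^d$ would make the running time exponential in $d$. We first show that only monomials of bounded degree matter.

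### C.1 High Degrees Are Negligible

Fix an integer $l\ge1$. Split $A=A^{\rm lo}+A^{\rm hi}$ according to whether $1\le|P|\le2l$ or $|P|>2l$ in (5). Each summand is an orthogonal matrix, so $\|A^{\rm lo}\|\le(d+1)^{2l}$.

**Lemma C.1.** *Let $g,g'$ be the images of two real unit product vectors $x,x'$ along a chain, when $q\ge2$ factors remain. For the next merge, put $\xi=\langle g,A^{\rm hi}g'\rangle$. Then $|\xi|\le1$ and $\mathbb E\xi^2\le C_l\,q^{-l/2}$, where $C_l$ depends only on $l$.*

**Proof.** We may take all original factors to be unit vectors. Each current factor $b$ comes from a block of original positions. Put $h_b=g_b^*g'_b\in\mathrm{Pin}(d)$. The squared norms of its homogeneous parts sum to one, so they define the law of a random degree $\kappa_b$. Draw these degrees independently given the chain. By (5) and Cauchy–Schwarz, $|\xi|\le1$ and
$$\mathbb E\xi^2\le\Pr\{\kappa_i>2l,\ \ \kappa_b=0\text{ for all }b\ne i,j\}.\tag{10}$$

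*The law of the degrees.* Condition on all choices of pairs. After relabeling, a block has $g_b=x_1u_1x_2\cdots u_{c-1}x_c$ with independent Haar elements, and different blocks are independent. Appending position $a$ changes the current value $h$ into
$$x_au^*hu\,x'_a=(vhv^*)(x_ax'_a),\qquad v=x_au^*.$$
Here $v$ is Haar and independent of $h$. The element $x_ax_a'$ has scalar part $\rho_a=x_a^\top x'_a$, and its remaining part has degree two and squared norm $1-\rho_a^2$.

The law of $vhv^*$ is invariant under sign changes and permutations of the generators. Its distinct coefficients are therefore orthogonal in $L^2$, and their second moments depend only on the degree. So all cross terms vanish in the expected squared coefficients of $(vhv^*)(x_ax'_a)$.

Consequently, $\kappa_b$ is distributed as the final state of the following process, started at $0$.

- Declare each position $a$ *active* independently with probability $1-\rho_a^2$.
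- At an inactive position, keep the current degree $k$.
- At an active position, replace $k$ by $|Q\triangle\{1,2\}|$, where $Q$ is a uniform $k$-subset of $[d]$.

Condition also on the active positions. Then $\kappa_b$ is at most twice their number in block $b$. If that number is positive, the last active step shows that $\Pr\{\kappa_b=0\}\le1/\binom d2\le1/6$, independently across blocks.

*Collisions.* Now fix the active positions and let the pairs be random. Put $a_0=\lfloor q^{1/4}\rfloor$. Mark all active positions if there are at most $a_0$, and mark $a_0$ of them otherwise.

When $k$ factors remain, the next merge joins two marked blocks with conditional probability at most $a_0^2/(k(k-1))$. The probability of at least $l$ such collisions before stage $q$ is thus at most $(a_0^2/q)^l\le q^{-l/2}$.

Suppose that there are fewer than $l$ collisions. If all active positions are marked, every block contains at most $l$ of them, so $\kappa_i\le2l$. Otherwise, at least $a_0-l-1$ blocks other than $i,j$ contain an active position. Hence (10) is at most
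$$q^{-l/2}+6^{\,l+1-a_0}\le C_l\,q^{-l/2}.\qquad∎$$

### C.2 Proof of Theorem 3.5

For a random symmetric matrix $Z$, write $\|Z\|_t=(\mathbb E\operatorname{tr}|Z|^t)^{1/t}$. Scalars are treated as $1\times1$ matrices. We use the noncommutative Burkholder inequality (Junge and Xu, 2003). For $t\ge2$ and symmetric martingale differences $Z_k$,
$$\Big\|\sum_kZ_k\Big\|_t\le C_t\Big\|\sum_k\mathbb E[Z_k^2\mid\text{past}]\Big\|_{t/2}^{1/2}+C_t\Big(\sum_k\|Z_k\|_t^t\Big)^{1/t},\tag{11}$$
where $C_t$ depends only on $t$.

**Parameters.** Take $U,\eta,r$ from (4), and keep the notation of Appendix B.2. Fix an integer $t\ge\max\{4,17/\gamma\}$. We write $\lesssim$ for inequality up to a factor $d^{C}$, where $C$ depends only on $t$. Set
$$\nu=N^{1/t},\qquad l=4t^3+4,\qquad m=\lceil d^{C_1}N^{1/t^2}\rceil,$$
$$F=d^{C_2}\nu^{16},\qquad R=\lceil F/\epsilon\rceil_2,\qquad D=\lceil Fs/\epsilon^2\rceil_2.$$
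The constants $C_1$ and $C_2$ depend only on $t$ and are chosen below, in that order. Note that
$$\beta\lesssim N^{1/t^2},\qquad n^{1/t}\le\nu,\qquad z_q\ge1,\qquad z_p\le2s,\qquad\|G_p\|_t\le2\nu.$$

**Step 1: jumps.** Split $Y_q=Y^{\rm lo}+Y^{\rm hi}$ as in Appendix C.1. Changing the sign of one frame vector $o_j$ shows that terms of (5) with different $P$ are orthogonal in $L^2$. So (8) also holds for $Y^{\rm lo}$.

With $a=(d+1)^{2l}$, we have $-aG_q\preceq Y^{\rm lo}\preceq aG_q$. Let $v$ be a unit eigenvector of $Y^{\rm lo}$ with eigenvalue $y$. Then $|y|\le a\,v^\top G_qv$, and Jensen's inequality gives $|y|^{t-2}\le a^{t-2}v^\top G_q^{t-2}v$. Hence
$$\operatorname{tr}|Y^{\rm lo}|^t\le a^{t-2}\operatorname{tr}\big((Y^{\rm lo})^2G_q^{t-2}\big),\qquad|\operatorname{tr}Y^{\rm lo}|\le az_q.$$

For the high part, let $\xi_{bc}$ be the variable of Lemma C.1 for the normalized columns $b,c$ of $X$. Zero columns contribute nothing. Then
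$$\|Y^{\rm hi}\|_F^2\le\lambda^{-2}\sum_{b,c}K_{bb}K_{cc}\,\xi_{bc}^2.$$
Jensen's inequality, Lemma C.1 and $q\ge N^{1/t^2}$ give
$$\mathbb E\|Y^{\rm hi}\|_F^t\le C_lN^tq^{-l/2}\le C_l\,q^{-2}N^{-t}.$$
Also $|\operatorname{tr}Y^{\rm hi}|\le\sqrt N\,\|Y^{\rm hi}\|_F$. Combining both parts with (8), we obtain
$$\|Y_q\|_t^t\lesssim\theta_q\big(1+\mathbb E[z_q\operatorname{tr}G_q^{t-1}]\big),\qquad\mathbb E|\operatorname{tr}Y_q|^t\lesssim\theta_q\,\mathbb Ez_q^t.\tag{12}$$
The implicit factors here do not depend on $C_1$ or $C_2$.

**Step 2: traces along a chain.** As $q$ decreases, $z_q$ and $G_q$ are bounded martingales, so their $t$-norms are nondecreasing. By (8), (11) and (12),
$$\|z_m\|_t\le2s+d^{C}\big((\beta/m)^{1/2}+(\beta/m)^{1/t}\big)\|z_m\|_t.$$
Choose $C_1$ so that $\beta\le m$ and the coefficient of $\|z_m\|_t$ on the right is at most $1/2$. Then
$$\|z_q\|_t\le4s\qquad(m\le q\le p).\tag{13}$$

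**Step 3: Gram matrices along a chain.** Put $\Gamma_q=\max\{1,\|G_q\|_t\}$. By (13), $\|z_kI\|_t\le4\nu s$. For $k\ge q$, Hölder's inequality gives
$$\|z_kG_k\|_{t/2}\le4\nu s\,\Gamma_q,\qquad\mathbb E[z_k\operatorname{tr}G_k^{t-1}]\le4\nu s\,\Gamma_q^{t-1}.\tag{14}$$
Apply (11) to $G_q-G_p=\sum_{k>q}Y_k$. With $y=\beta\nu s/q$, the bounds (8), (12) and (14) yield
$$\Gamma_q\lesssim\nu+(y\,\Gamma_q)^{1/2}+(y\,\Gamma_q^{t-1})^{1/t}.$$
Considering the largest of the three terms gives
$$\Gamma_q\lesssim\nu+y\lesssim\nu^2(1+s/q).$$
By (2), a single list therefore has little weight in the average:
$$\Gamma_q/w_q\lesssim\nu^2(1/R+s/D)\lesssim\nu^2\epsilon/F.\tag{15}$$

**Step 4: the whole sketch.** Let $\Delta=\|(SU)^\top SU-U^\top U\|_t$. We apply (11) to the martingale described at the start of Appendix B. Since $s/\epsilon^2\le N^3$ and $t\ge4$,
$$D^{1/t-1}s\le\nu^3\epsilon^2F^{-3/4}.\tag{16}$$

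*Conditional variances.* At stage $q$, let $\bar G_q$ be the average of $G_q$ over all lists, and let $z_q^{\max}$ be the largest of their traces. There are at most $D$ lists, so (13) gives $\|z^{\max}_qI\|_t\le4\nu D^{1/t}s$. The martingale property gives $\|\bar G_q\|_t\le2\nu+\Delta$.

By (8) and (9), the sum of the conditional variances is at most
$$\sum_{q>m}\frac{\theta_q}{w_q}\,z_q^{\max}\bar G_q+\frac{md+1}D\,z_m^{\max}\bar G_m$$
in the semidefinite order. By (2), the coefficients sum to at most $(3\beta+md+1)/D\lesssim\nu/D$. Hölder's inequality and (16) bound the $t/2$-norm of this matrix by
$$\lesssim\nu^2D^{1/t-1}s\,(2\nu+\Delta)\lesssim\nu^6\epsilon^2F^{-3/4}(1+\Delta).$$

*Merge jumps.* By (12), (14), (15) and $\sum_{q>m}\theta_q\le1$,
$$\Big(\sum_{q>m}w_q^{1-t}\|Y_q\|_t^t\Big)^{1/t}\lesssim\Big(\nu s\,(\nu^2\epsilon/F)^{t-1}\Big)^{1/t}\le\nu^5\epsilon F^{-3/4}.$$

*Readout jumps.* Lemma 3.1 and Minkowski's inequality give $\mathbb E_m\|\varphi\|^{2t}\le(\mathrm emd)^{t^2/2}z_m^t$. Thus
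$$\|W\|_t\le2\|\varphi\varphi^\top\|_t\le8(\mathrm emd)^{t/2}s\lesssim\nu s.$$
By (16), the $D$ readouts contribute $D^{1/t-1}\|W\|_t\lesssim\nu^4\epsilon^2F^{-3/4}$.

Inserting the three estimates into (11) gives
$$\Delta\lesssim\nu^5\epsilon F^{-3/8}(1+\Delta)^{1/2},$$
with an implicit factor independent of $C_2$. Since $F=d^{C_2}\nu^{16}$, we can choose $C_2$ so that $\Delta\le\frac{\epsilon}{2\nu}(1+\Delta)^{1/2}$. This implies $\Delta\le\epsilon/\nu$. By Markov's inequality,
$$\Pr\{\|(SU)^\top SU-U^\top U\|>\epsilon\}\le\nu^{-t}=1/N\le\delta,$$
which proves (1).

**Dimension and time.** We have $D\lesssim\nu^{16}s/\epsilon^2$ and $R\lesssim\nu^{16}/\epsilon$. Also $\log^2(2D)\lesssim\nu$ and $(md)^3\lesssim\nu$. Proposition 4.1 bounds the time by $\lesssim\nu^{17}(p/\epsilon+s/\epsilon^2)$. Since $\nu^{17}\le N^\gamma$, the theorem follows. ∎
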